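\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\up}{\mathcal{U}}
\newcommand{\DC}{\mathbf{DC}}
\newcommand{\DCdr}{\mathbf{DC}^{(d,r)}}
\newcommand{\DCm}{\mathbf{DC}^{\uparrow}}
\newcommand{\ssd}{\succeq_{SSD}}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}

\title{Large cores and the SSD-core of stochastic cooperative games with general distributions}
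\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryz\'ak and \v{C}ern\'y proved that a stochastic cooperative game with uniformly distributed values has a nonempty core under second order stochastic dominance (SSD-core) if its mean game is balanced and its lower bound game is convex. This paper removes the assumption of uniformity and weakens convexity to largeness of the core. For a game with arbitrary integrable values, the \emph{tail game} at level $t$ gives each coalition the average of the worst fraction $t$ of its outcomes. If the tail games at levels $0<t<1$ have large cores, then every core element of the mean game is the expectation of a comonotone payoff in the SSD-core. The main result requires largeness only where the curve of tail games changes direction, together with a condition at its origin, and in this form it contains the uniform theorem. Largeness cannot be weakened: in the uniform case, a lower bound game guarantees a nonempty SSD-core for all balanced mean games above it if and only if its core is large. We also characterize nonemptiness for all integrable games by a balancedness condition with random weights. Finally, two newsvendors with independent integrable demands are shown to have a nonempty SSD-core exactly when pooling does not increase their total order.
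\end{abstract}

\end{frontmatter}

\section{Introduction}

When the worth of a coalition is random, an agreement has to divide risk as well as money. Its stability then depends on attitudes to risk, which are rarely known. Second order stochastic dominance (SSD) avoids this difficulty, because it ranks one payoff above another only if every risk averse expected utility maximizer does so \citep{hadar,rothschild}.

Cooperative games with random values go back to \citet{charnes}. \citet{suijs} equipped the players with preferences over random payoffs and studied allocations $(d,r)$, in which $d$ divides the expected worth and $r$ gives shares of the residual risk. \citet{fernandez} defined cores through stochastic orders, and \citet{grabisch} survey the area.

The closest work to ours is that of \citet{ryzak}. They introduced the \emph{SSD-core}, the set of efficient payoffs under which every coalition receives a random amount dominating its own worth. Their main result (Theorem~5 there) concerns values $v(S)\sim U[a_S,b_S]$ with means $\mu_S$. For the SSD-core to contain a payoff of type $(d,r)$, it is necessary that the games $a$ and $\mu$ are balanced, and it is sufficient that $a$ is convex and $\mu$ is balanced. They leave open the gap between these conditions. They also name as limitations the reliance on location-scale families and the difficulty of comparing distributions of different types.

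In this paper, we allow arbitrary integrable values, whose distributions may differ in type between coalitions. We regard $a$ and $\mu$ as the two ends of a curve of classical games $w_t$, $0<t\le 1$, where $w_t(S)$ is the average of the worst fraction $t$ of the outcomes of $v(S)$. Our main result, Theorem~\ref{thm:main}, assumes that $w_t$ has a large core wherever this curve changes direction, and imposes one condition at its origin. It concludes that every core element of $\mu$ is the expectation of a comonotone payoff in the SSD-core. For uniform values the curve is a segment, the hypotheses say only that $a$ has a large core, and the payoff is of type $(d,r)$.

Three further results describe the gap. Theorem~\ref{thm:sharp} determines all lower bound games and all shapes of distributions, nondegenerate and bounded below, for which balancedness of the mean game is sufficient. Theorem~\ref{thm:BS} gives a necessary and sufficient condition for nonemptiness in any integrable game when payoffs are unrestricted. Theorem~\ref{thm:improve} shows what convexity adds to largeness: if the tail games are convex, every payoff in the SSD-core can be weakly improved for all players by a comonotone payoff in the SSD-core.

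Several ingredients come from earlier work. Large cores are due to \citet{sharkey}, and their description by vertices to \citet{gellekom}. Games defined by tail averages are familiar in risk capital allocation \citep{denault}. Theorem~\ref{thm:BS} combines the balancedness of \citet{bondareva} and \citet{shapley} with quantile-weighted multipliers of the kind used by \citet{dentcheva}. Comonotone improvement without constraints is due to \citet{landsberger}; see also \citet{ludkovski}. \citet{blierwong} extend it to feasible sets that are closed under improving the individual payoffs in convex order, a property that the SSD-core need not have. The main new step is to select from the cores of the tail games simultaneously at all levels, so that the cumulative share of each player is a convex function of the level.

We apply the main theorem to the multiple newsvendors problem. For risk neutral newsvendors who pool their demands, the core is always nonempty \citep{muller}. For risk averse newsvendors, \citet{ryzak} treated uniform demand and proportional payoffs. We give a sufficient condition for arbitrary integrable demands and an exact condition for two newsvendors with independent demands.

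\section{Model, stochastic dominance core and tail games}

We first recall the model of \citet{ryzak}, then the facts on classical games that we need, and finally define the tail games. Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $x(S)=\sum_{i\in S}x_i$. Coalitions are nonempty, and all games vanish at $\emptyset$. Inequalities between vectors or games are coordinatewise. All random variables are integrable and are defined on an atomless probability space.

We write $X\ssd Y$ if $\E[u(X)]\ge\E[u(Y)]$ for all nondecreasing concave $u\colon\R\to\R$.

\begin{defn}[SSD-core]
A \emph{stochastic TU-game} $(N,v)$ assigns a random variable $v(S)$ to each coalition $S$. Its \emph{SSD-core} $\DC(v)$ consists of the random vectors $x=(x_i)_{i\in N}$ such that $x(N)$ is distributed as $v(N)$ and $x(S)\ssd v(S)$ for all $S$.
\end{defn}

\begin{defn}[Types of payoffs]
A payoff $x$ with $x(N)=v(N)$ is
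\begin{itemize}
\item \emph{comonotone} if $x_i=f_i(v(N))$ for nondecreasing functions $f_i$,
\item \emph{of type $(d,r)$} if $x_i=d_i+r_i(v(N)-\E[v(N)])$, where $d\in\R^n$, $r\in\R^n_+$ and $r(N)=1$.
\end{itemize}
The corresponding parts of the SSD-core are $\DCm(v)$ and $\DCdr(v)$.
\end{defn}

Thus $\DCdr(v)\subseteq\DCm(v)\subseteq\DC(v)$. Let $F_X^{-1}$ be the left-continuous quantile function of $X$, and put $L_X(t)=\int_0^tF_X^{-1}(u)\,du$. The functions $L_X$ are exactly the continuous convex functions on $[0,1]$ that vanish at $0$. For a bounded random variable $\lambda\ge0$, put
\begin{equation}\label{eq:rho}
\rho(\lambda,X)=\int_0^1F_\lambda^{-1}(1-u)F_X^{-1}(u)\,du=\int_0^\infty L_X\big(\Prob(\lambda>s)\big)\,ds .
\end{equation}
The following facts are standard; see \citet{shaked} and \citet{follmer}.

\begin{lemma}[SSD conditions]\label{lem:ssd}
Let $X,Y$ be random variables.
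\begin{enumerate}
\item[(a)] $X\ssd Y$ if and only if $L_X\ge L_Y$ on $[0,1]$. In that case $\essinf X\ge\essinf Y$, and if the means are equal, also $\esssup X\le\esssup Y$.
\item[(b)] $L_X(t)=\min\{\E[X\one_A]:\Prob(A)=t\}$. In particular, $L_{X+Y}\ge L_X+L_Y$.
\item[(c)] $\rho(\lambda,X)$ is the minimum of $\E[\lambda X']$ over all $X'$ distributed as $X$.
\end{enumerate}
\end{lemma}

For a classical TU-game $g$, the set of \emph{upper vectors}, the \emph{core} and the \emph{nonnegative cost core} are
\begin{align*}
\up(g)&=\{y\in\R^n: y(S)\ge g(S)\text{ for all }S\},\\
\core(g)&=\{y\in\up(g):y(N)=g(N)\},\\
\core_{cost}(g)&=\{y\in\R^n_+: y(S)\le g(S)\text{ for all }S,\ y(N)=g(N)\}.
\end{align*}
A coalition $S$ is \emph{tight} at $y$ if $y(S)=g(S)$. The game is \emph{balanced} if $\core(g)\neq\emptyset$, and \emph{exact} if every coalition is tight at some core element. It is \emph{convex} if $g(S)+g(T)\le g(S\cap T)+g(S\cup T)$ for all $S,T$. We identify an additive game with the vector that defines it.

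\begin{defn}[Large core]
A game $g$ has a \emph{large core} if for every $y\in\up(g)$ there is $z\in\core(g)$ with $z\le y$.
\end{defn}

Such a game is balanced, because $\up(g)$ is never empty.

\begin{lemma}\label{lem:large}
Each of the following conditions implies that $g$ has a large core:
\begin{enumerate}
\item[(a)] $g$ is convex;
\item[(b)] every vertex of $\up(g)$ lies in $\core(g)$;
\item[(c)] $g$ is a limit of games with large cores.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a theorem of \citet{sharkey}. Part (b) \citep{gellekom} holds because $\up(g)$ is the sum of $\R^n_+$ and the convex hull of its vertices. For (c), let $g_m\to g$, $\varepsilon_m=\max_S|g_m(S)-g(S)|$ and $y\in\up(g)$. Then $y+\varepsilon_m\one\in\up(g_m)$, so there is $z^m\in\core(g_m)$ with $g_m(\{i\})\le z_i^m\le y_i+\varepsilon_m$. Any accumulation point of $(z^m)$ lies in $\core(g)$ and below $y$.
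\end{proof}

\begin{defn}[Tail games]
For a stochastic TU-game $(N,v)$, let $L_t(S)=L_{v(S)}(t)$. The \emph{tail game} at level $t\in(0,1]$ is $w_t=L_t/t$. The \emph{mean game} is $\mu=w_1$. We call $v$ \emph{bounded below} if all the numbers $a_S=\essinf v(S)$ are finite; they then form the \emph{lower bound game} $a=\lim_{t\downarrow0}w_t$.
\end{defn}

We write $\mu_S$ and $a_S$ for $\mu(S)$ and $a(S)$. The curve $t\mapsto w_t$ is continuous and nondecreasing.

\begin{defn}[Corners]
The game $v$ is \emph{straight} on an interval $I\subseteq(0,1]$ if the games $w_t$, $t\in I$, lie on one line in the space of classical games. A level $t\in(0,1)$ is a \emph{corner} if $v$ is not straight on any neighbourhood of $t$.
\end{defn}

Corners need not be isolated, and every level may be one. Suppose $v$ is straight on some $(0,s]$ and is not bounded below. Then the games $w_t$, $t\le s$, form a half-line $\{w_s-\kappa\sigma:\kappa\ge0\}$, where $\sigma\ge0$ is a nonzero game determined up to a positive factor. We call $\sigma$ the \emph{spread game}.

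Two cases without corners are worth keeping in mind. For uniform values, $w_t=(1-t)a+t\mu$. For normal values, $w_t=\mu-\kappa(t)\sigma$, where $\kappa$ is a scalar function and $\sigma(S)$ is the standard deviation of $v(S)$.

\begin{lemma}\label{lem:straight}
If $w_s=w_t$ for some $s<t$, then $w$ is constant on $(0,t]$. If an open interval $I\subseteq(0,1)$ contains no corner, then $v$ is straight on the closure of $I$ in $(0,1]$.
\end{lemma}
\begin{proof}
A nondecreasing function with equal averages over $(0,s)$ and $(0,t)$ is constant on $(0,t)$, which proves the first claim. Hence there is $t_*\in[0,1]$ such that $w$ is constant on $(0,t_*]$ and injective on $(t_*,1]$. Near each point of $I\cap(t_*,1)$, the line containing the curve is unique. This line is locally constant, and so it is the same throughout $I\cap(t_*,1)$. The second claim follows by continuity.
\end{proof}

\section{Analysis of the SSD-core}

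Proposition~\ref{prop:nec} gives a necessary condition for nonemptiness. Lemma~\ref{lem:curve} reduces the construction of a payoff to that of a convex curve through the cores of the games $L_t$, and Lemma~\ref{lem:select} solves a finite version of this problem. These lead to the main result, Theorem~\ref{thm:main}. In the two subsections we show that its hypotheses are sharp and study unrestricted payoffs.

\begin{proposition}\label{prop:nec}
If $x\in\DC(v)$, then $\E[x]\in\core(\mu)$ and every tail game is balanced. If $v$ is also bounded below, then $a$ is balanced.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ssd}(b), there is an event $A$ with $\Prob(A)=t$ and $\E[x(N)\one_A]=L_t(N)$. For every $S$ we have $\E[x(S)\one_A]\ge L_{x(S)}(t)\ge L_t(S)$. Hence $\E[x\mid A]\in\core(w_t)$, and $t=1$ gives the first claim. The last claim holds because a limit of balanced games is balanced.
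\end{proof}

Call $\ell\colon[0,1]\to\R^n$ a \emph{convex selection} for $v$ if every coordinate $\ell_i$ is convex and $\ell(t)\in\core(L_t)$ for all $t\in[0,1]$. In particular, $\ell(0)=0$.

\begin{lemma}\label{lem:curve}
If $\ell$ is a convex selection for $v$, then there is $x\in\DCm(v)$ with $\E[x]=\ell(1)$.
\end{lemma}
\begin{proof}
A convex function on $[0,1]$ is continuous on $(0,1)$, and its limits at the endpoints do not exceed its values there. As $\sum_i\ell_i(t)=L_t(N)$ is continuous, each $\ell_i$ is continuous on $[0,1]$. Thus $\ell_i(t)=\int_0^t\xi_i$, where the left derivatives $\xi_i$ are nondecreasing and sum to $Q=F_{v(N)}^{-1}$. For $u<u'$ it follows that
\[
0\le\xi_i(u')-\xi_i(u)\le Q(u')-Q(u).
\]
So $\xi_i=f_i\circ Q$ for a nondecreasing $1$-Lipschitz function $f_i$ on the range of $Q$, which we extend to a nondecreasing function on $\R$.

Put $x_i=f_i(v(N))$. For $U\sim U[0,1]$, the pair $(x,v(N))$ is distributed as $(\xi(U),Q(U))$. Hence $x(N)=v(N)$ and $\E[x]=\ell(1)$. Since $\sum_{i\in S}\xi_i$ is nondecreasing, $L_{x(S)}(t)=\sum_{i\in S}\ell_i(t)\ge L_t(S)$, and Lemma~\ref{lem:ssd}(a) applies.
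\end{proof}

Largeness allows us to lower a vector into the core at a single level, but this can destroy convexity at the neighbouring levels. We therefore treat all levels at once by a fixed point argument.

\begin{lemma}\label{lem:select}
Let $g_0,\dots,g_K$ be classical games, $K\ge1$, and let $d\in\core(g_K)$. Suppose that for $0<k<K$ the game $g_k$ has a large core and
\begin{equation}\label{eq:gk}
\alpha_k(g_k-g_{k-1})\le\beta_k(g_{k+1}-g_k),
\end{equation}
where $\alpha_k,\beta_k>0$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] $g_0\le g_1$ and $g_0$ has a large core;
\item[(ii)] there is $\pi\in\core_{cost}(g_1-g_0)$.
\end{enumerate}
Then there are $y^k\in\core(g_k)$ with $y^0\le y^1\le\dots\le y^K=d$ and
\begin{equation}\label{eq:yk}
\alpha_k(y^k-y^{k-1})\le\beta_k(y^{k+1}-y^k),\qquad 0<k<K.
\end{equation}
In case (ii) they can be chosen with $y^1-y^0=\pi$.
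\end{lemma}
\begin{proof}
In case (ii) we have $\core(g_1)-\pi\subseteq\core(g_0)$. So in both cases the set $P=\core(g_0)\times\dots\times\core(g_{K-1})\times\{d\}$ is nonempty, compact and convex. For $y=(y^0,\dots,y^K)\in P$, let $\Phi_K(y)=\{d\}$ and
\[
\Phi_k(y)=\Big\{z\in\core(g_k): z\le\frac{\alpha_ky^{k-1}+\beta_ky^{k+1}}{\alpha_k+\beta_k}\Big\},\qquad 0<k<K.
\]
By \eqref{eq:gk}, $g_k\le(\alpha_kg_{k-1}+\beta_kg_{k+1})/(\alpha_k+\beta_k)$. The bound in the definition of $\Phi_k(y)$ therefore belongs to $\up(g_k)$, and $\Phi_k(y)\neq\emptyset$ by largeness. In case (i), let $\Phi_0(y)=\{z\in\core(g_0):z\le y^1\}$, which is nonempty because $y^1\in\up(g_0)$. In case (ii), let $\Phi_0(y)=\{y^1-\pi\}$.

The correspondence $\Phi_0\times\dots\times\Phi_K$ from $P$ to $P$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. This point satisfies \eqref{eq:yk} and $y^0\le y^1$. Induction using \eqref{eq:yk} gives $y^k\le y^{k+1}$ for all $k<K$.
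\end{proof}

\begin{thm}[SSD-core under general distributions]\label{thm:main}
Let $(N,v)$ be a stochastic TU-game with integrable values that satisfies the following conditions.
\begin{enumerate}
\item[(A)] The tail game $w_t$ has a large core for every corner $t$.
\item[(B)] If $v$ is straight on some interval $(0,s]$, then either $v$ is bounded below and $a$ has a large core, or $v$ is not bounded below and $\core_{cost}(\sigma)\neq\emptyset$.
\end{enumerate}
Then for every $d\in\core(\mu)$ there is $x\in\DCm(v)$ with $\E[x]=d$. Consequently,
\[
\DC(v)\neq\emptyset\iff\DCm(v)\neq\emptyset\iff\core(\mu)\neq\emptyset .
\]
If $v$ has no corner, then $x$ can be chosen in $\DCdr(v)$.
\end{thm}

\begin{proof}
Fix $d\in\core(\mu)$. If $w$ is constant, all values are deterministic and $x=d$ works, so assume that it is not. By Lemma~\ref{lem:curve}, the first claim follows once we find a convex selection with $\ell(1)=d$. The equivalences then follow from Proposition~\ref{prop:nec}.

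\medskip\noindent\emph{Step 1: finitely many corners.}
Let $t_1<\dots<t_{K-1}$ be the corners, and put $t_0=0$, $t_K=1$ and $I_k=[t_{k-1},t_k]\cap(0,1]$. By Lemma~\ref{lem:straight}, $v$ is straight on each $I_k$. Moreover, $w$ is not constant on any $I_k$. For $K=1$ this is our assumption. For $K\ge2$, constancy on some $I_k$ would imply constancy on $I_1$, so $v$ would be straight on $I_1\cup I_2$ and $t_1$ would not be a corner.

Put $g_k=w_{t_k}$ for $k\ge1$. Put $g_0=a$ if $v$ is bounded below, and $g_0=g_1-\sigma$ otherwise. The games $\Delta_k=g_k-g_{k-1}$ are nonnegative and nonzero, and
\begin{equation}\label{eq:piece}
w_t=g_k-\kappa_k(t)\Delta_k,\qquad t\in I_k,
\end{equation}
for scalar functions $\kappa_k\ge0$. We have $\kappa_k(t_k)=0$ for all $k$ and $\kappa_k(t_{k-1})=1$ for $k\ge2$. Also $\kappa_k\le1$, unless $k=1$ and $v$ is not bounded below. For a coalition $S$ with $\Delta_k(S)>0$,
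\[
t\kappa_k(t)=\frac{t\,g_k(S)-L_t(S)}{\Delta_k(S)} .
\]
Hence $t\kappa_k(t)$ is continuous and concave on $I_k$, its one-sided derivatives at levels in $(0,1)$ are finite, and $t\kappa_1(t)\to0$ as $t\downarrow0$.

For $0<k<K$, let $-\alpha_k$ be the left derivative of $\kappa_k$ at $t_k$, and let $-\beta_k$ be the right derivative of $\kappa_{k+1}$ at $t_k$. The concave function $t\kappa_k(t)$ vanishes at $t_k$ and is positive at some earlier point of $I_k$, so $\alpha_k>0$. By \eqref{eq:piece}, the left and right derivatives of $L_t=tw_t$ at $t_k$ are
\[
g_k+t_k\alpha_k\Delta_k\qquad\text{and}\qquad g_k+t_k\beta_k\Delta_{k+1}.
\]
Each $L_t(S)$ is convex in $t$, so $\alpha_k\Delta_k\le\beta_k\Delta_{k+1}$. This is \eqref{eq:gk}, and it forces $\beta_k>0$.

By (A) and (B), Lemma~\ref{lem:select} applies, with case (i) if $v$ is bounded below and case (ii) otherwise. Using the resulting vectors, define $\ell(0)=0$ and
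\begin{equation}\label{eq:ell}
\ell(t)=t\,y^k-t\kappa_k(t)\,(y^k-y^{k-1}),\qquad t\in I_k .
\end{equation}
The definitions agree at each $t_k$, so $\ell$ is continuous on $[0,1]$, and $\ell(1)=d$.

If $\kappa_k(t)\le1$, then $\ell(t)/t$ is the same convex combination of $y^{k-1},y^k$ as $w_t$ is of $g_{k-1},g_k$, so it lies in $\core(w_t)$. Otherwise we are in case (ii) with $k=1$, and
\[
\ell(t)/t=y^1-\kappa_1(t)\pi\in\core(g_1-\kappa_1(t)\sigma)=\core(w_t).
\]
Since $y^k\ge y^{k-1}$, each coordinate of $\ell$ is convex on $I_k$. For $0<k<K$, the left and right derivatives of $\ell$ at $t_k$ are
\[
y^k+t_k\alpha_k(y^k-y^{k-1})\qquad\text{and}\qquad y^k+t_k\beta_k(y^{k+1}-y^k).
\]
By \eqref{eq:yk}, the first is at most the second. Thus $\ell$ is a convex selection.

\medskip\noindent\emph{Step 2: no corner.}
If $K=1$, write $y^1-y^0=\Delta_1(N)\,r$ with $r\ge0$ and $r(N)=1$. (If $\Delta_1(N)=0$, then $y^1=y^0$ and any such $r$ will do.) Now \eqref{eq:ell} reads $\ell(t)=td+r\,(L_t(N)-t\mu_N)$. The payoff $x=d+r\,(v(N)-\mu_N)$ therefore satisfies $L_{x(S)}(t)=\sum_{i\in S}\ell_i(t)\ge L_t(S)$, and so $x\in\DCdr(v)$.

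\medskip\noindent\emph{Step 3: infinitely many corners.}
The set $T$ consisting of $0$, $1$ and all corners is closed. Call the components of $[0,1]\setminus T$ \emph{gaps}; there are at most countably many. Choose finite sets $T_1\subseteq T_2\subseteq\dots\subseteq T$ such that $T_1$ contains $0$, $1$ and a corner, and $\bigcup_mT_m$ is dense in $T$ and contains the endpoints of all gaps.

For consecutive points $s<s'$ of $T_m$, let $L^m_t=L_t$ on $[s,s']$ if $(s,s')$ is a gap. Otherwise, let $L^m_t$ be the affine interpolation between $L_s$ and $L_{s'}$. Replacing arcs of a convex function by chords preserves convexity and does not decrease the function. Hence $L_t^m\ge L_t$, and $w^m_t=L^m_t/t$ are the tail games of a stochastic game $v^m$ with mean game $\mu$.

The game $v^m$ is straight between consecutive points of $T_m$. On a gap this is Lemma~\ref{lem:straight}, and elsewhere $w^m_t=g+h/t$ for fixed games $g,h$. So the corners of $v^m$ lie in $T_m\cap(0,1)$. At these levels $w^m_t=w_t$, and therefore $v^m$ satisfies (A). To check (B), let $s'$ be the least positive point of $T_m$, which is a corner of $v$. If $(0,s')$ is a gap, $v^m$ inherits (B) from $v$. If not, then $w^m_t=w_{s'}$ on $(0,s']$, so the lower bound game of $v^m$ is $w_{s'}$, which has a large core.

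Step~1 gives a convex selection $\ell^m$ for $v^m$ with $\ell^m(1)=d$. (If $w^m$ is constant, take $\ell^m(t)=td$.) It satisfies
\[
L_t(\{i\})\le\ell^m_i(t)\le t\,d_i .
\]
Uniformly bounded convex functions are equi-Lipschitz on compact subsets of $(0,1)$, and here their values at $0$ and $1$ are fixed. So a subsequence of $(\ell^m)$ converges pointwise on $[0,1]$ to some $\ell$ with convex coordinates and $\ell(1)=d$.

If $t$ lies in $\bigcup_mT_m$ or in a gap, then $L^m_t=L_t$ for all large $m$, and hence $\ell(t)\in\core(L_t)$. Such levels are dense in $[0,1]$ and include $0$ and $1$. Since $\ell$ and $L$ are continuous on $(0,1)$, $\ell$ is a convex selection for $v$.
\end{proof}

For uniform values, (A) is vacuous and (B) asks that $a$ have a large core. By Lemma~\ref{lem:large}(a), Theorem~\ref{thm:main} and Proposition~\ref{prop:nec} thus contain Theorem~5 of \citet{ryzak}. For normal values, (B) is the cost core condition of their Theorem~3, whose sufficiency part is recovered as well. The following consequence does not require locating the corners.

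\begin{corollary}\label{cor:all}
Condition (B) holds whenever $w_t$ has a large core for all sufficiently small $t$. In particular, suppose that $w_t$ has a large core, for instance is convex, for all $0<t<1$. Then every $d\in\core(\mu)$ is the expectation of a payoff in $\DCm(v)$.
\end{corollary}
\begin{proof}
Let $v$ be straight on $(0,s]$. If $v$ is bounded below, then $a=\lim_{t\downarrow0}w_t$ has a large core by Lemma~\ref{lem:large}(c). Otherwise $-\sigma=\lim_{\kappa\to\infty}(w_s-\kappa\sigma)/\kappa$ has a large core for the same reason. As $0\in\up(-\sigma)$, there is $z\in\core(-\sigma)$ with $z\le0$, and then $-z\in\core_{cost}(\sigma)$.
\end{proof}

For two players, the corollary splits a random variable $Z$ with $L_Z\ge L_X+L_Y$ into parts dominating $X$ and $Y$. This special case is a form of the classical decomposition property of majorization \citep{lorentz}.

The next two examples show that largeness is strictly weaker than convexity, and that payoffs of type $(d,r)$ do not suffice for general distributions.

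\begin{example}\label{ex:four}
Let $n=4$ and $a_S=0,1,\frac32,3$ for $|S|=1,2,3,4$. This game is not convex, since $a_{12}+a_{13}>a_1+a_{123}$. Given $y\in\up(a)$, assume by symmetry that $y_1$ is its least coordinate, and put $s=\min\{y_1,\frac12\}$. The vector $z=(s,1-s,1-s,1-s)$ satisfies $z\le y$, $z(N)\le3$, and $z(S)\ge a_S$ for $S\neq N$. The segment from $z$ to $y$ therefore meets $\core(a)$, so the core is large. The core elements $(0,1,1,1)$ and $(\frac12,\frac12,\frac12,\frac32)$ and their permutations show that $a$ is also exact.
\end{example}

\begin{example}
Let $U\sim U[0,1]$, $v(\{1\})=U$, $v(\{2\})=U^2$ and $v(\{1,2\})=U+U^2$. All tail games are additive, so Corollary~\ref{cor:all} applies. For $x\in\DC(v)$ we have $L_{x_1}+L_{x_2}\le L_{v(N)}=L_U+L_{U^2}$, which forces $x_1\sim U[0,1]$. No affine function of $U+U^2$ has this distribution, so $\DCdr(v)=\emptyset$.
\end{example}

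\subsection{Sharpness of the conditions}

A \emph{shape} is a random variable $Z$ with $\essinf Z=0$ and $\E[Z]=1$. Every nondegenerate value that is bounded below can be written as $a_S+(\mu_S-a_S)Z_S$ for a shape $Z_S$. Uniform values correspond to $Z_S\sim U[0,2]$. We write $\mu>a$ if $\mu_S>a_S$ for every coalition $S$.

\begin{thm}[When a balanced mean game suffices]\label{thm:sharp}
Fix a classical game $a$ and shapes $(Z_S)_S$. For $\mu>a$, let $v_\mu(S)=a_S+(\mu_S-a_S)Z_S$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\DCdr(v_\mu)\neq\emptyset$ for every balanced $\mu>a$;
\item[(ii)] $\DC(v_\mu)\neq\emptyset$ for every additive $\mu>a$;
\item[(iii)] $a$ has a large core and $Z_N\ssd Z_S$ for every $S$.
\end{enumerate}
In particular, for uniform values, each of (i) and (ii) holds if and only if $a$ has a large core.
\end{thm}
\begin{proof}
Put $\theta_S(t)=L_{Z_S}(t)/t\in[0,1]$, so that $w_t(S)=a_S+\theta_S(t)(\mu_S-a_S)$. Clearly (i) implies (ii).

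Assume (iii) and let $d\in\core(\mu)$. As $d\in\up(a)$, there is $y\in\core(a)$ with $y\le d$. The payoff $x=y+(d-y)Z_N$ is of type $(d,r)$ with $r=(d-y)/(\mu_N-a_N)$, and
\[
\frac{L_{x(S)}(t)}{t}=(1-\theta_N(t))\,y(S)+\theta_N(t)\,d(S)\ge a_S+\theta_N(t)(\mu_S-a_S)\ge w_t(S).
\]
This proves (i).

Assume (ii), and let $z$ be a vertex of $\up(a)$. There are coalitions $S_1,\dots,S_n$, tight at $z$, whose incidence vectors form a basis of $\R^n$. Write $\one_N=\sum_j\gamma_j\one_{S_j}$. For $\varepsilon>0$, let $\mu_S=z(S)+\varepsilon|S|$ and take $x\in\DC(v_\mu)$. The core of $\mu$ is a single point, so $\E[x(S)]=\mu_S$ for all $S$ by Proposition~\ref{prop:nec}. Since $x(S)\ge a_S$ almost surely,
\[
\E|x(S)-\mu_S|=2\,\E[(\mu_S-x(S))_+]\le2(\mu_S-a_S).
\]
For $S=S_j$ the right-hand side is at most $2n\varepsilon$. Therefore
\[
(z(N)-a_N)\,\E|Z_N-1|\le\E|x(N)-\mu_N|\le2n\varepsilon\sum_j|\gamma_j| .
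\]
Here $\E|Z_N-1|>0$ and $\varepsilon$ is arbitrary, so $z(N)=a_N$. By Lemma~\ref{lem:large}(b), $a$ has a large core.

Finally, let $i\in S\subsetneq N$ and let $\mu$ be the additive game $z+\one+Me_i$, where $M>0$ and $e_i$ is the $i$th unit vector. Proposition~\ref{prop:nec} gives $w_t(S)+w_t(N\setminus S)\le w_t(N)$. Dividing by $M$ and letting $M\to\infty$, we get $\theta_S(t)\le\theta_N(t)$ for all $t$, that is, $Z_N\ssd Z_S$.
\end{proof}

Thus every game $a$ without a large core is the lower bound game of a uniform game with an additive mean game and an empty SSD-core. The tail games $(1-t)a+t\mu$, $t<1$, of that game are \emph{strategically equivalent} to $a$, meaning that they are positive multiples of $a$ plus additive games. Hence the games with large cores form the largest class, closed under strategic equivalence, for which the second part of Corollary~\ref{cor:all} holds. In particular, exactness is not enough, as there are exact games without a large core \citep{biswas}.

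Largeness is also needed in (A), even when the lower bound game is convex.

\begin{example}
Let $g\ge0$ be any game without a large core. By Lemma~\ref{lem:large}(b), $\up(g)$ has a vertex $z$ with $z(N)>g(N)$. Choose tight coalitions $S_1,\dots,S_n$ as above. Let $v(S)$ take the values
\[
0\ \le\ 2g(S)\ \le\ 4z(S)-2g(S)
\]
with probability $\frac13$ each. Then $a=0$ and $\mu=\frac43z$ are additive, the only possible corner is $\frac23$, and $w_{2/3}=g$.

Suppose $x\in\DC(v)$. Then $x\ge0$, so $x$ vanishes on an event $A$ of probability $\frac13$ on which $x(N)=0$. Each $x(S_j)$ has mean $\frac43z(S_j)$ and, by Lemma~\ref{lem:ssd}(a), is at most $2z(S_j)$. So $x(S_j)=2z(S_j)$ outside $A$ for all $j$, and therefore $x=2z$ outside $A$. But $v(N)$ never takes the value $2z(N)$. Hence $\DC(v)=\emptyset$.
\end{example}

\begin{rem}
Proposition~8 in the arXiv version of \citet{ryzak} states that, for uniform values, balancedness of $a$ and $\mu$ suffices once negative shares $r_i$ are allowed. This conflicts with Theorem~\ref{thm:sharp}, and a variant of their Example~1 shows that it fails. Take $n=3$, $a_{12}=a_{23}=a_N=3$, $a_S=0$ otherwise, and the additive game $\mu=(5,1,5)$. Both games are balanced. Any $x\in\DC(v)$ has $\E[x_2]=1$ and $x_2\ssd v(\{2\})\sim U[0,2]$, so $x_2\le2$. Then $x(N)\ge6-x_2\ge4$, although $v(N)\sim U[3,19]$. The reason is that the least value of $x(S)$ under signed shares is $d(S)-|r(S)|(\mu_N-a_N)$, with an absolute value.
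\end{rem}

\subsection{Results for unrestricted payoffs}

The preceding results show that largeness is necessary in the worst case. A particular game may violate (A) or (B) and still have a nonempty SSD-core. The next theorem applies to every game. A \emph{random balanced system} is a family of bounded random variables $\lambda_S\ge0$, one for each coalition, such that
\[
\sum_{S\subsetneq N,\ S\ni i}\lambda_S=\lambda_N\qquad\text{for every }i\in N.
\]

\begin{thm}[Balancedness with random weights]\label{thm:BS}
A stochastic TU-game with integrable values has $\DC(v)\neq\emptyset$ if and only if every random balanced system satisfies
\begin{equation}\label{eq:BS}
\sum_{S\subsetneq N}\rho(\lambda_S,v(S))\le\rho(\lambda_N,v(N)).
\end{equation}
In that case $\DC(v)$ contains a payoff that is a function of $v(N)$ and sums to $v(N)$.
\end{thm}
\begin{proof}
Let $x\in\DC(v)$ and write $\E[x\mid x(N)]=f(x(N))$. By Jensen's inequality, $f(x(N))\in\DC(v)$. Hence for every $Z$ distributed as $v(N)$, the payoff $x'=f(Z)$ lies in $\DC(v)$ and sums to $Z$. The choice $Z=v(N)$ proves the last claim. Given a random balanced system, use Lemma~\ref{lem:ssd}(c) to choose $Z$ with $\E[\lambda_NZ]=\rho(\lambda_N,v(N))$. Then
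\[
\rho(\lambda_N,v(N))=\sum_{S\subsetneq N}\E[\lambda_Sx'(S)]\ge\sum_{S\subsetneq N}\rho(\lambda_S,x'(S))\ge\sum_{S\subsetneq N}\rho(\lambda_S,v(S)),
\]
where the last step uses \eqref{eq:rho} and Lemma~\ref{lem:ssd}(a).

Conversely, suppose $\DC(v)=\emptyset$. By Lemma~\ref{lem:ssd}(a,b), the sets $D_S=\{X\in L^1:X\ssd v(S)\}$ are convex and closed, hence weakly closed. The negative parts of their elements are uniformly integrable, because $\E[(-X-M)_+]\le\E[(-v(S)-M)_+]$ for $X\in D_S$ and all $M$. Consider the nonempty convex set
\[
\mathcal A=\big\{(x(S)-X_S)_{S\subsetneq N}:\ x\in(L^1)^n,\ x(N)=v(N),\ X_S\in D_S\big\}.
\]

We claim that $0$ is not in the closure of $\mathcal A$. Otherwise there are admissible $x^m$ and $X^m_S$ with $x^m(S)-X_S^m\to0$ in $L^1$ for all $S\subsetneq N$. The negative parts of $x^m(S)$ are then uniformly integrable. Applying this to $\{i\}$ and $N\setminus\{i\}$, and using $x_i^m=v(N)-x^m(N\setminus\{i\})$, shows that $(x_i^m)_m$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence of $(x^m)$ converges weakly to some $x$ with $x(N)=v(N)$. Along it, $X^m_S\to x(S)$ weakly, so $x(S)\in D_S$. Thus $x\in\DC(v)$, a contradiction.

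By the Hahn--Banach theorem, there are $\lambda_S\in L^\infty$ and $\varepsilon>0$ such that
\[
\sum_{S\subsetneq N}\E\big[\lambda_S(x(S)-X_S)\big]\le-\varepsilon
\]
for all admissible $x$ and $X_S$. Any nonnegative random variable may be added to $X_S$, so $\lambda_S\ge0$. Any random amount may be moved from one player to another, so $\sum_{S\subsetneq N,\,S\ni i}\lambda_S$ does not depend on $i$; call it $\lambda_N$. Choose $X_S$ distributed as $v(S)$ with $\E[\lambda_SX_S]=\rho(\lambda_S,v(S))$. Then
\[
\rho(\lambda_N,v(N))\le\E[\lambda_Nv(N)]\le\sum_{S\subsetneq N}\rho(\lambda_S,v(S))-\varepsilon,
\]
which violates \eqref{eq:BS}.
\end{proof}

Balancedness of $w_t$ is the part of \eqref{eq:BS} in which all weights are multiples of the indicator of one event of probability $t$. For uniform values, \eqref{eq:rho} gives
\[
\rho(\lambda,v(S))=a_S\,\E[\lambda]+(\mu_S-a_S)\,\E[\min\{\lambda,\lambda'\}],
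\]
where $\lambda'$ is an independent copy of $\lambda$. In this case \eqref{eq:BS} is an explicit system of linear inequalities in the pair $(a,\mu)$.

We now return to convexity. It is not needed for existence, but it ensures that the players lose nothing by using only comonotone payoffs. A \emph{comonotone improvement} of $x\in\DC(v)$ is a payoff $x'\in\DCm(v)$ with $x_i'\ssd x_i$ for every player $i$.

\begin{thm}[The role of convexity]\label{thm:improve}
\leavevmode
\begin{enumerate}
\item[(a)] If $w_t$ is convex for all $0<t<1$, then every $x\in\DC(v)$ has a comonotone improvement.
\item[(b)] Let $a$ be exact and not convex. Then there is a stochastic TU-game whose tail games at levels $0<t<1$ are strategically equivalent to $a$, and whose SSD-core contains a payoff with no comonotone improvement.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Define $\tilde v(\{i\})=x_i$, and $\tilde v(S)=v(S)$ for $|S|\ge2$. Then $x\in\DC(\tilde v)$, so all tail games of $\tilde v$, including its mean game, are balanced. Every element of $\DCm(\tilde v)$ is a comonotone improvement of $x$. By Corollary~\ref{cor:all}, it suffices to show that the tail game $h$ of $\tilde v$ at any level $t<1$ has a large core. Note that $h\ge w_t$, with equality except possibly on singletons.

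Given $y\in\up(h)$, let $z$ minimize $z(N)$ over the compact set $\{z\in\up(h):z\le y\}$. Every player then belongs to a coalition that is tight at $z$ for $h$. As $z\in\up(w_t)$ and $w_t$ is convex, the coalitions that are tight at $z$ for $w_t$ are closed under union. Let $R$ be their union, possibly empty. If $i\notin R$, the only coalition containing $i$ that can be tight for $h$ is $\{i\}$. Hence, for any $z'\in\core(h)$,
\[
z(N)=w_t(R)+\sum_{i\notin R}h(\{i\})\le z'(N)=h(N),
\]
and so $z\in\core(h)$.

(b) Choose $A,B$ with $a_A+a_B>a_S+a_T$, where $S=A\cap B$ and $T=A\cup B$. Among the core elements of $a$ at which $T$ is tight, let $y$ minimize $y(S)$. Since $y(S)+y(T)=y(A)+y(B)>a_S+a_T$, we have $y(S)>a_S$. Choose $z'\in\core(a)$ with $z'(S)=a_S$. Put $z_i=z_i'$ for $i\in S$ and $z_i=\max\{y_i,z'_i\}$ for $i\notin S$, so that $z\in\up(a)$.

Toss a fair coin. On heads, let $v(R)=a_R$ for all $R$, and let $x=y$. On tails, let $v(R)=y(R)+z(R)-a_R$ and $x=z$. The mean game $\mu=(y+z)/2$ is additive. We have $w_t=a$ for $t\le\frac12$ and $tw_t=(1-t)a+(2t-1)\mu$ for $t\ge\frac12$, as required. Also $x(N)=v(N)$. Each $x(R)$ has the same mean as $v(R)$ and is at least $a_R$, so Lemma~\ref{lem:ssd}(a) gives $x\in\DC(v)$.

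Suppose $x'$ is a comonotone improvement of $x$, and let $y'$ be its value on heads. By Lemma~\ref{lem:ssd}(a), $y'\in\core(a)$ and $y'_i\ge\min\{y_i,z_i\}$ for all $i$. Thus $y'_i\ge y_i$ outside $S$, and in particular outside $T$. It follows that $y'(T)\le y(T)$, so $T$ is tight at $y'$. On the other hand, $v(N)$ takes its least value on heads, so comonotonicity gives $y'\le\E[x']=(y+z)/2$. Hence $y'(S)\le(y(S)+a_S)/2<y(S)$, contrary to the choice of $y$.
\end{proof}

Applying (b) to Example~\ref{ex:four} shows that large cores do not suffice in (a). Part (a) is not covered by the condition of \citet{blierwong}. For instance, let $n=4$, and let $-v(S)$ be the number of the pairs $\{1,2\}$, $\{3,4\}$ that have exactly one member in $S$. This deterministic game is convex. For a symmetric random sign $\eta$, the payoff $(\eta,-\eta,\eta,-\eta)$ lies in the SSD-core. The payoff $(\eta,\eta,-\eta,-\eta)$ has the same marginals and the same sum, but does not.

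\section{Multiple risk-averse newsvendors under general demand}

Newsvendor $i$ faces an integrable demand $Y_i\ge0$, and a coalition faces $Y_S=\sum_{i\in S}Y_i$. The joint distribution of the demands is arbitrary. A unit is bought for $c$ and sold for $p$, where $0<c<p$. With $\tau=(p-c)/p$, the smallest order that maximizes the expected profit of $S$ is $q_S^*=F_{Y_S}^{-1}(\tau)$. Following \citet{ryzak}, the worth of $S$ is its random profit under this order,
\[
v(S)=p\min\{Y_S,q_S^*\}-c\,q_S^* .
\]

\begin{thm}\label{thm:news}
In this game the following statements hold.
\begin{enumerate}
\item[(a)] If the game $S\mapsto pL_{Y_S}(t)/t-c\,q_S^*$ has a large core for every $0<t\le\tau$, then $\DCm(v)\neq\emptyset$.
\item[(b)] If $n=2$ and $q_N^*\le q_1^*+q_2^*$, then $\DCm(v)\neq\emptyset$.
\item[(c)] If $n=2$ and $Y_1,Y_2$ are independent, then
\[
\DC(v)\neq\emptyset\iff q_N^*\le q_1^*+q_2^* .
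\]
\end{enumerate}
\end{thm}
\begin{proof}
The quantile function of $v(S)$ is $u\mapsto pF_{Y_S}^{-1}(\min\{u,\tau\})-c\,q^*_S$. Hence the games in (a) are the tail games $w_t$ for $t\le\tau$. On $[\tau,1]$ the map $t\mapsto L_t$ is affine, so $v$ is straight there and has no corner above $\tau$. Under the hypothesis of (a), condition (A) therefore holds, and so does (B) by Corollary~\ref{cor:all}.

The mean game is known to be balanced \citep{muller}; here is the short argument. Since $p(1-\tau)=c$, we have $\mu_S=pL_{Y_S}(\tau)$. Choose an event $A$ of probability $\tau$ with $\E[Y_N\one_A]=L_{Y_N}(\tau)$. By Lemma~\ref{lem:ssd}(b), the vector $(p\,\E[Y_i\one_A])_{i\in N}$ lies in $\core(\mu)$. Theorem~\ref{thm:main} now gives (a).

In (b), the inequalities $L_{Y_N}\ge L_{Y_1}+L_{Y_2}$ and $q_N^*\le q_1^*+q_2^*$ show that $w_t(N)\ge w_t(\{1\})+w_t(\{2\})$ for $t\le\tau$. These two-player games are thus convex, and (a) applies.

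For (c), it remains to prove necessity. We have $a_S=p\essinf Y_S-c\,q_S^*$, and independence gives $\essinf Y_N=\essinf Y_1+\essinf Y_2$. If $\DC(v)\neq\emptyset$, then $a_1+a_2\le a_N$ by Proposition~\ref{prop:nec}, which is the stated inequality.
\end{proof}

Part (c) has a direct reading. With independent demands, pooling does not raise the lowest possible total demand. A larger joint order therefore makes the worst outcome worse, and a sufficiently risk averse newsvendor objects. For two newsvendors this is the only obstacle: if the joint order is not larger, some sharing rule that is nondecreasing in the joint profit is acceptable to both, whatever their degrees of risk aversion.

\section{Conclusion}

The tail games connect the SSD-core of an integrable stochastic game with classical cores. Their balancedness is necessary for nonemptiness. Large cores at the corners, together with condition (B), ensure that every core element of the mean game is the expectation of a stable comonotone payoff. Convexity at all levels ensures, in addition, that every stable payoff has a stable comonotone improvement. For uniform values, the condition on the lower bound game that lies between balancedness and convexity, and that works for every balanced mean game, is exactly largeness of the core.

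Some questions remain. The proof of Theorem~\ref{thm:main} uses a fixed point and a limit, so in general it gives no formula for the sharing rule. The criterion of Theorem~\ref{thm:BS} consists of infinitely many inequalities, and we do not know whether finitely many suffice for uniform values. We also do not know a criterion in terms of order quantities alone for three or more newsvendors with independent demands.

\end{document}
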